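# Dynamical Sparse Signal Recovery from Rest in a Time Independent of the Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-time network of Ren et al. solves the Lasso by passing each residual through a scalar nonlinearity $\psi$, a sum of two powers. We ask whether such a network, started from zero, settles in a time bounded independently of the sparse signal. The noise is assumed small relative to the threshold, and $\psi$ satisfies mild regularity conditions. On the class of well-conditioned supports with exact recovery constant at most $\mu<1$, the answer is yes if and only if $\int_1^\infty\psi(\mu r)/\psi(r)\,dr<\infty$. Every power law fails this test. For normalized Gaussian matrices with $M\ge Cs\ln N$ rows, an exponential nonlinearity gives, with high probability, one time bound for all $s$-sparse signals in $\mathbb R^N$. For the same matrices, a top power $\beta$ requires $M\gtrsim s(N/s)^{2/(\beta+1)}$.

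*Keywords:* Sparse Recovery, Dynamical System, Settling Time, Locally Competitive Algorithm

## 1. Introduction

Sparse recovery seeks an $s$-sparse vector $\omega\in\mathbb R^N$ from $y=\Phi\omega+\varepsilon$. Here $\Phi\in\mathbb R^{M\times N}$ has unit columns $\phi_i$, and we write $G=\Phi^T\Phi$. The Lasso estimate minimizes

$$V(a)=\tfrac12\|y-\Phi a\|_2^2+\lambda\|a\|_1,\qquad \lambda>0. \tag{1}$$

Several analog solvers for (1) have the form

$$\dot u=-\psi(F(u)),\qquad F(u)=u+(G-I)a-\Phi^Ty,\qquad a=H_\lambda(u), \tag{2}$$

where $H_\lambda$ is soft thresholding and $\psi$ acts on each coordinate.

### 1.1. From Initial Conditions to Signals

The choice $\psi(r)=r$ gives the locally competitive algorithm (LCA) [1]. Write $\lceil r\rfloor^\alpha=|r|^\alpha\operatorname{sign}(r)$. Yu, Zheng and Barbot [2] used $\psi(r)=\lceil r\rfloor^\alpha$ to obtain finite-time convergence. Ren et al. [3] then proposed

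$$\psi(r)=\lceil r\rfloor^\alpha+\lceil r\rfloor^\beta,\qquad 0<\alpha<1<\beta, \tag{3}$$

with the aim of a settling time bounded over all initial conditions, in the sense of [4].

That aim cannot be met when $M<N$ (Proposition 1). The obstacle is slow motion along $\ker\Phi$. A comparable initial linear phase appears in the bounds of [5] for firing-rate networks.

However, the initial condition is chosen by the user, who can reset the circuit to zero. The signal is not. This suggests a different question:

*For which $\psi$ does (2), started from rest, settle in a time bounded over all sparse signals?*

To our knowledge this question has not been studied. The closest analysis is that of Balavoine, Rozell and Romberg [6]. They keep the LCA to $q$ active nodes when $\lambda\gtrsim\|\omega\|_2/\sqrt q$, which restricts the amplitude. The fixed-time flow of [7] uses a global normalization, and its estimates are established at sparse states. The Newton flow of [8] has a data-independent settling time, but it solves a state-dependent linear system at every instant. We keep the architecture (2) and vary only $\psi$.

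### 1.2. From Fast Dynamics to Selective Dynamics

Suppose that a correct node has residual $r$ and a wrong node has residual $\mu r$. While $r$ falls by $dr$, the wrong node moves by about $\psi(\mu r)\,dr/\psi(r)$. The part of this leakage that lies in $\ker\Phi$ can later be removed only at bounded speed. So the ratio $\psi(\mu r)/\psi(r)$ decides the matter.

A steep $\psi$ makes (2) resemble forward stagewise regression [9]. Greedy methods avoid wrong atoms under Tropp's exact recovery condition [10, 11]. Outside that condition the resemblance is not enough, since boosting can fail under a null space property [12].

We prove the following, for admissible $\psi$ (Definition 1) and small noise.

(i) On well-conditioned supports with exact recovery constant at most $\mu$, the integral test above is necessary and sufficient for the class as a whole (Theorem 1). For (3) with $\lambda\le1$ and amplitudes up to $R$, the critical exponent is $\beta\sim\ln R/\ln(1/\mu)$ (Corollary 1).

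(ii) With high probability, $O(s\ln N)$ Gaussian measurements and an exponential $\psi$ give one time bound for all $s$-sparse signals. With the same matrices, (3) needs a number of measurements polynomial in $N/s$ (Theorem 2). For $s\le\sqrt N$, the order $s\ln N$ is already necessary for uniform $\ell_1$ recovery [13, Ch. 10].

Section 2 analyzes the two phases of a trajectory. Section 3 gives the growth threshold, Section 4 treats Gaussian measurements, and Section 5 concludes.

## 2. Dynamical System with a General Nonlinearity

### 2.1. Preliminaries

**Definition 1.** A function $\psi$ is *admissible* if it satisfies three conditions:

- it is odd, continuous and strictly increasing;
- $x\mapsto\ln\psi(e^x)$ is convex;
- $r^\alpha\le\psi(r)\le c_\psi r^\alpha$ on $[0,1]$, for some $\alpha\in(0,1)$ and $c_\psi<\infty$.

Sums of log-convex functions are log-convex. Hence (3) and $\lceil r\rfloor^\alpha+\sinh r$ are admissible. Hyperbolic sine activations have been used before to accelerate other recurrent networks [14].

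**Definition 2.** $T(\omega,\varepsilon)\in[0,\infty]$ is the least time after which every solution of (2) with $u(0)=0$ is constant.

Solutions exist by continuity, and we do not assume that they are unique. Put $p=u-a$. Then $p\in\lambda\partial\|a\|_1$ and $F\in\partial V(a)$, and the outputs at equilibria are exactly the minimizers of (1).

Almost everywhere, each $\dot a_i$ equals $0$ or $\dot u_i$. Since $|G_{ij}|\le1$,

$$\dot V=-\sum_i|F_i||\dot a_i|,\qquad \frac{d}{dt}|F_i|\le\|\dot a\|_1. \tag{4}$$

In particular, solutions are bounded and exist for all $t\ge0$. Matrix norms without a subscript are spectral norms.

**Lemma 1.** *Let $0<\mu<1$ and $g_c(r)=\psi(\mu r+c)/\psi(r)$. Then $g_0$ is nonincreasing. If $c'<c$, then $g_c(r)\le2g_{c'}(r)+r^{-2}$ for all large $r$.*

*Proof.* Convexity of $\ln\psi(e^x)$ gives the first claim. Applied at the points $\ln(\mu r+c')<\ln(\mu r+c)<\ln r$, it also gives $g_c\le g_{c'}^{\,1-C/r}$ for a constant $C$. For large $r$, this is at most $2g_{c'}$ when $g_{c'}\ge r^{-4}$, and at most $r^{-2}$ otherwise. ∎

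### 2.2. The Phase of Large Residuals

Assume $\|\Phi^T\varepsilon\|_\infty\le\lambda$, and set

$$v=u-\omega,\qquad r=\|F\|_\infty,\qquad \zeta=\|\Phi v\|_2,\qquad b=N\lambda.$$

Since $F=Gv+(I-G)p-\Phi^T\varepsilon$,

$$\|F-Gv\|_\infty\le b. \tag{5}$$

The matrices $\Phi$ and $G$ have the same kernel. We may therefore fix $\kappa\ge1$ with $\|\Phi x\|_2\le\kappa\|Gx\|_\infty$ for all $x$.

**Lemma 2.** *Let $r_0\ge2Nb$. For any solution, let $t_0$ be the first time at which $r\le r_0$.*

*1) For every nonincreasing $g\ge0$,*

$$\int_0^{t_0}g(r)\psi(r)\,dt\le8\kappa^2\int_{r_0/(4\kappa)}^\infty g(x)\,dx.$$

*Also, $\int_0^{t_0}\psi(r)\,dt\le4\kappa\zeta(0)$.*

*2) For $t\ge t_0$, we have $\zeta\le2\kappa r_0$ and $r\le2\kappa r_0+b$.*

*Proof.* Whenever $r\ge r_0$, (5) gives $r/2\le\zeta\le2\kappa r$ and

$$-\zeta\dot\zeta=\langle Gv,\psi(F)\rangle\ge(r-Nb)\psi(r)\ge\tfrac12r\psi(r).$$

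Thus $\psi(r)\le-4\kappa\dot\zeta$. Integrating, and using $g(r)\le g(\zeta/(2\kappa))$, proves 1).

If $\zeta>2\kappa r_0$, then $r>r_0$ by (5), so $\zeta$ is decreasing. Together with $r\le\zeta+b$, this proves 2). ∎

**Proposition 1.** *If $\ker\Phi\ne\{0\}$, then for every $y$ and every admissible $\psi$, the settling time of (2) is unbounded over initial conditions.*

*Proof.* Write $y=\Phi\omega+\varepsilon$ with $\Phi^T\varepsilon=0$. Here $\omega$ need not be sparse. Start at $\omega+Rk$, where $0\ne k\in\ker\Phi$. Then $t_0=0$, so the speed is bounded independently of $R$. The equilibria form a bounded set, so the settling time grows at least linearly in $R$. ∎

The conclusion of [3, Theorem 2] therefore fails for $M<N$. Its proof uses a lower isometry bound on all visited active sets, which these trajectories violate.

### 2.3. The Phase of Bounded Errors

Let $\omega$ be supported in $S$, and let $0<\eta_0<\lambda$. We use the following condition.

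**(H)** Whenever $\|F(u)\|_\infty\le\eta_0$, the set $E=S\cup\{i:|u_i|\ge\lambda-\eta_0\}$ satisfies $\|G_{EE}-I\|\le\frac12$.

**Lemma 3.** *Assume (H) and $\|\Phi^T\varepsilon\|_\infty\le\lambda$. Every equilibrium lies within distance $5\lambda\sqrt N$ of $\omega$. A solution with $\|u(t_0)-\omega\|_2\le D$ is constant after time $t_0+T_1$, where $T_1$ depends only on $D,N,\lambda,\eta_0,\alpha,c_\psi$.*

*Proof.* At an equilibrium, $a^*-\omega$ is supported in $E$ and $G(a^*-\omega)=\Phi^T\varepsilon-p$. This gives the first claim. Consequently, at time $t_0$,

$$V(a)-\min V\le\langle F,a-a^*\rangle\le C_1.$$

The constant $C_1$, and all choices below, depend only on the listed parameters.

*Reaching a small residual.* Fix a small $\eta\in(0,1)$ and divide time into windows of length $\ell=(2\lambda+1)\eta^{-\alpha}$. Choose $\theta\in(0,1]$ with $N\ell c_\psi\theta^\alpha\le\eta/2$. By (4),

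$$\|\dot a\|_1\le N\psi(\theta)+|\dot V|/\theta.$$

On one of the first $\lceil2C_1/(\theta\eta)\rceil$ windows, $V$ drops by at most $\theta\eta/2$. On that window $\int\|\dot a\|_1\le\eta$.

If $|F_i|>\eta$ throughout the window, then $u_i$ moves monotonically by more than $2\lambda+1$. This is impossible, because $p_i$ changes by at most $2\lambda$ and $a_i$ by at most $\eta$. So by (4), $\|F\|_\infty\le2\eta$ at the end $t_1$ of the window.

*Settling.* Take $2\eta\le\eta_0$, fix the set $E$ at time $t_1$, and put $W=\sum_{i\in E}\int_0^{F_i}\psi$. As long as the nodes outside $E$ are inactive,

$$\dot F_E=\dot u_E+(G_{EE}-I)\dot a_E,\qquad \dot W=-\langle\dot u_E,\dot F_E\rangle\le-\tfrac12\|\dot u_E\|_2^2.$$

For small $\eta$, the bound $W\le W(t_1)\le Nc_\psi(2\eta)^{1+\alpha}$ forces $\|F_E\|_\infty\le1$. Hence $W\le\|\dot u_E\|_2^{1+1/\alpha}$, and

$$\dot W\le-\tfrac12W^{2\alpha/(1+\alpha)}.$$

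For small $\eta$, then, $W$ vanishes within one time unit. By Cauchy–Schwarz, $\int_{t_1}\|\dot a\|_1\le d:=\sqrt{2NW(t_1)}$.

For $j\notin E$, (4) gives $|F_j|\le2\eta+d$. So $u_j=F_j-(Ga-\Phi^Ty)_j$ changes by at most $4\eta+2d$. Choosing $\eta$ to make this less than $\min(\eta_0,1)$ ensures that these nodes never activate. Once $a$ is constant, $\dot F_j=-\psi(F_j)$, and they settle within a further time $1/(1-\alpha)$. ∎

For $0<\mu<1$, let $\mathcal C_\mu$ be the class of pairs $(\Phi,S)$ such that

$$\|G_{SS}-I\|\le\tfrac12,\qquad \max_{j\notin S}\|\theta_j\|_1\le\mu,\qquad\text{where }\theta_j=G_{SS}^{-1}\Phi_S^T\phi_j.$$

The maximum is the exact recovery constant of [10]. If $P$ is the orthogonal projection onto $(\operatorname{range}\Phi_S)^\perp$, then

$$(Gx)_j=\theta_j^T(Gx)_S+\phi_j^TP\Phi_{S^c}x_{S^c}\qquad(j\notin S). \tag{6}$$

The next lemma adapts standard Lasso arguments; see [13].

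**Lemma 4.** *Condition (H) holds if $\|\Phi^T\varepsilon\|_\infty\le\eta_0$ and either*

*1) $(\Phi,S)\in\mathcal C_\mu$ and $\eta_0=(1-\mu)\lambda/8$; or*

*2) $|S|\le s$, $\|G_{UU}-I\|\le1/16$ for all $|U|\le2s$, and $\eta_0=\lambda/8$.*

*Proof.* Let $e=a-\omega$ and $\tilde F=p+Ge=F+\Phi^T\varepsilon$. Then $\|\tilde F\|_\infty\le2\eta_0$.

1\) By (6), for $j\notin S$,

$$|p_j+\phi_j^TP\Phi_{S^c}a_{S^c}|\le\mu\lambda+4\eta_0=\lambda-4\eta_0.$$

Multiplying by $a_j$ and summing gives

$$\lambda\|a_{S^c}\|_1+\|P\Phi_{S^c}a_{S^c}\|_2^2\le(\lambda-4\eta_0)\|a_{S^c}\|_1.$$

So $a_{S^c}=0$. It follows that $|u_j|\le\lambda-4\eta_0$ off $S$, and $E=S$.

2\) From $0\le\langle\tilde F-p,e\rangle$ we get $\|e_{S^c}\|_1\le\frac53\|e_S\|_1$. Split $e$ into blocks $e^0,e^1,\dots$ of $s$ entries in decreasing order of modulus. Then

$$\sum_l\|e^l\|_2\le\|e^0\|_2+\|e\|_1/\sqrt s\le4\|e^0\|_2.$$

Thus $\|((G-I)e)_J\|_2\le\frac14\|e^0\|_2$ whenever $|J|\le s$.

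Take $J=\operatorname{supp}e^0$ and use $\|Ge\|_\infty\le\frac54\lambda$. This gives $\|e^0\|_2\le\frac53\lambda\sqrt s$, so the preceding bound is at most $\frac5{12}\lambda\sqrt s$.

For $j\in E\setminus S$, however, $|((G-I)e)_j|=|\tilde F_j-u_j|\ge\frac58\lambda$. Hence $|E\setminus S|<s$. ∎

## 3. The Growth Threshold

### 3.1. Necessary and Sufficient Condition

**Theorem 1.** *Let $\psi$ be admissible, $\lambda>0$ and $0<\mu<1$. The following are equivalent.*

*(a) For each $(\Phi,S)\in\mathcal C_\mu$, the time $T(\omega,\varepsilon)$ is bounded over all $\omega$ supported in $S$ and all $\varepsilon$ with $\|\Phi^T\varepsilon\|_\infty\le(1-\mu)\lambda/8$.*

*(b) $\displaystyle\int_1^\infty\frac{\psi(\mu r)}{\psi(r)}\,dr<\infty$.*

*If (b) fails, then $T$ is already unbounded for noiseless $1$-sparse signals in a dictionary of coherence $\mu$.*

*Proof.* Assume (b). As long as $\|v_{S^c}\|_1\le1$, (5) and (6) give

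$$|F_j|\le\mu r+2b+1\qquad(j\notin S). \tag{7}$$

Take $r_0$ large. Since $v_{S^c}(0)=0$, Lemmas 1 and 2 show that at such times $t\le t_0$,

$$\|v_{S^c}(t)\|_1\le8N\kappa^2\int_{r_0/(4\kappa)}^\infty\bigl(2g_0(x)+x^{-2}\bigr)\,dx<1.$$

By continuity the bound holds on all of $[0,t_0]$. The choice of $r_0$ does not depend on $\omega$ or $\varepsilon$.

Since $\zeta(t_0)\le2\kappa r_0$ and $G_{SS}\succeq\frac12I$, the error $\|v(t_0)\|_2$ is uniformly bounded. Condition (b) implies $\int_1^\infty1/\psi<\infty$, so Lemma 2 with $g=1/\psi$ bounds $t_0$ uniformly. Lemmas 3 and 4 now give (a).

For the converse, let $n=\lceil1/\mu\rceil+1$. Take a unit vector $\phi_0\in\mathbb R^n$. In $\phi_0^\perp$, take the unit vertices $f_1,\dots,f_n$ of a regular simplex centered at $0$, and set

$$\phi_j=\mu\phi_0+\sqrt{1-\mu^2}\,f_j,\qquad S=\{0\},\qquad y=R\phi_0,\qquad R>\lambda/\mu.$$

This pair lies in $\mathcal C_\mu$ and has coherence $\mu$. For $i,j\ge1$,

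$$F_i-F_j=p_i-p_j+(1-\mu^2)\tfrac n{n-1}(a_i-a_j),$$

which has the sign of $u_i-u_j$. So every solution from rest has $u_1=\dots=u_n$. With $z=R-a_0-n\mu a_1$, the system becomes

$$\dot u_0=\psi(z-p_0),\qquad \dot u_1=\psi(\mu z-p_1).$$

While $z>0$, both states remain nonnegative. While $0<z\le\lambda$, no output increases. Hence $z\ge\lambda$ at all times, and so $\dot u_1\ge-\psi(\lambda)$.

At an equilibrium, $z=p_0\le\lambda$ and $u_1<\lambda$. A solution that settles must therefore first reach $z=\lambda/\mu$. Until then, since $n\mu\le3$,

$$0\le-\dot z\le4\psi(z),\qquad \dot u_1\ge\psi(\mu z-\lambda).$$

This bounds $u_1$ from below at that moment. It must afterwards fall below $\lambda$, so

$$T\ge\frac1{\psi(\lambda)}\left(\frac14\int_{\lambda/\mu}^R\frac{\psi(\mu z-\lambda)}{\psi(z)}\,dz-\lambda\right). \tag{8}$$

If (b) fails, Lemma 1 with $c'=-\lambda$ and $c=0$ shows that (8) tends to infinity with $R$. ∎

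**Remark 1.** For (3), the integrand in (8) tends to $\mu^\beta$. The settling time thus grows at least linearly in $R$, however small the coherence. For

$$\psi(r)=r^\alpha+r\exp\bigl(\tau\max(\ln r,0)^2\bigr),\qquad r>0,\ \tau>0,$$

we have $g_0(r)\asymp r^{-2\tau\ln(1/\mu)}$. So (a) holds exactly when $\tau>1/(2\ln(1/\mu))$. The threshold lies strictly between polynomial and exponential growth.

### 3.2. Influence of $\beta$

The bound in [3, Remark 2] suggests $\beta=1+2/\ln N$. For large signals, the exponent must instead follow the amplitude.

**Corollary 1.** *Fix $\alpha$, $\mu$, $\tau>0$ and $\lambda\le1$. Use (3) with $\beta=\tau\ln R$, and let $R\to\infty$.*

*1) If $\tau\ln(1/\mu)>1$, then for each $(\Phi,S)\in\mathcal C_\mu$, the time $T$ stays bounded over the signals and noises of Theorem 1(a) with $\|\omega\|_2\le R$.*

*2) If $\tau\ln(1/\mu)<1$, then $T\to\infty$ in the example above.*

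*Proof.* 1) Choose $\mu'\in(\mu,1)$ with $\tau\ln(1/\mu')>1$. Choose $r_0\ge\max(2Nb,4\kappa)$, independent of $R$, such that $\mu r+2b+1\le\mu'r$ for $r\ge r_0$.

By (7), each node outside $S$ has speed at most $2(\mu')^\beta\psi(r)$. By Lemma 2, their total motion up to $t_0$ is at most $16N\kappa R(\mu')^\beta$, which tends to $0$. For $\beta\ge2$, the bound on $t_0$ is uniform in $\beta$. So is the bound of Lemma 3, since $c_\psi=2$.

2\) For large $R$, the integral in (8) is at least $\frac R4(\mu-2\lambda/R)^\beta$, which tends to infinity. Also $\psi(\lambda)\le2$. ∎

## 4. Convergence with Gaussian Measurements

With only $s\ln N$ measurements, a wrong node can have the largest residual. This can recur at each of arbitrarily many amplitude scales. We shall bound the total number of such nodes by counting the oscillations of a rescaled trajectory. Unless stated otherwise, $C$ denotes absolute constants in this section.

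### 4.1. Counting Oscillations

Let $f$ be a bounded function from a compact interval to a normed space. Let $n_\eta(f)$ be the largest number of nonoverlapping intervals on which the increment $\Delta f$ has norm at least $\eta$. Define

$$\mathcal J(f)=\int_0^\infty\eta\,n_\eta(f)\,d\eta.$$

For a curve $\xi$ in $\mathbb R^K$, write $\mathcal J_\nu(\xi)$ when the norm is $\ell_\nu$, and put

$$\mathcal A(\xi)=\sum_i\mathcal J(\xi_i),\qquad L=\ln(2K).$$

This functional belongs to the interpolation scale studied by Pisier and Xu [15]. The multiscale decompositions below follow the idea of Rademacher–Menshov chaining.

For scalar $f$, $\mathcal J$ is homogeneous of degree two, it is finite when $f$ has bounded variation, and $|\Delta f|^2\le2\mathcal J(f)$. Moreover,

$$\mathcal J\Bigl(\sum_lf_l\Bigr)^{1/2}\le2\sum_l\mathcal J(f_l)^{1/2}. \tag{9}$$

To see this, let $\eta_k=\sup\{\eta:n_\eta(f)\ge k\}$, so that $2\mathcal J=\sum_k\eta_k^2$. Let $\pi_k(f)$ be the supremum of the average of $|\Delta f|$ over $k$ nonoverlapping intervals. This is a seminorm, and $\eta_k\le\pi_k\le k^{-1}\sum_{l\le k}\eta_l$. Hardy's inequality gives $2\mathcal J\le\sum_k\pi_k^2\le8\mathcal J$, which proves (9).

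By (9) and Cauchy–Schwarz, every matrix $Z$ satisfies

$$\mathcal A(Z\xi)\le4\|Z\|_F^2\,\mathcal A(\xi), \tag{10}$$

where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 5.** *1) For continuous $\xi$, we have $\mathcal J_2(\xi)\le2L\mathcal A(\xi)$ and $\mathcal J_{4/3}(\xi)\le6\sqrt K\mathcal A(\xi)$.*

*2) Let $h=\sum_{m\in\mathbb Z}h^m$. Suppose that each $h^m$ is a right-continuous step function in $\mathbb R^K$ that starts at $0$, has at most $k_m$ jumps, and satisfies $\|h^m(t)\|_\nu\le2^m$. Suppose that $Q=\sum_m4^mk_m<\infty$. Then $\mathcal A(h)\le CLQ$ if $\nu=2$, and $\mathcal A(h)\le C\sqrt KQ$ if $\nu=4$.*

*Proof.* 1) Shrink the intervals counted by $n_\eta(\xi)$ until $\|\Delta\xi\|_\nu=\eta$. On each of them,

$$\eta^\nu=\sum_i\int_0^\eta\nu\theta^{\nu-1}\mathbf 1\{|\Delta\xi_i|\ge\theta\}\,d\theta.$$

The range $\theta\le\eta(2K)^{-1/\nu}$ contributes at most half. Hence

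$$\eta^\nu n_\eta(\xi)\le2\nu\sum_i\int_{\eta(2K)^{-1/\nu}}^\eta\theta^{\nu-1}n_\theta(\xi_i)\,d\theta.$$

Multiplying by $\eta^{1-\nu}$ and integrating gives $\mathcal J_\nu\le2\nu\mathcal A\int_1^{(2K)^{1/\nu}}x^{1-\nu}dx$. Both bounds follow.

2\) Given $\eta$, choose thresholds $\tau_m\ge0$ with $\sum_m\tau_m\le\eta/4$. Consider an interval on which $|\Delta h_i|\ge\eta$. For each $h^m$ that jumps in it, bound $|\Delta h_i^m|$ by the sum of the moduli of its two endpoint values. Discarding the values of modulus at most $\tau_m$ loses at most $\eta/2$ in total.

Each constant piece of $h^m$ is used in this way by at most two nonoverlapping intervals. Therefore

$$\eta\,n_\eta(h_i)\le4\sum_m\sum_x\min(|x_i|,\eta)\,\mathbf 1\{|x_i|>\tau_m\},$$

where $x$ runs over the values of $h^m$ on its at most $k_m$ noninitial pieces. For fixed $m$ and $x$, we integrate the summand in $\eta$ and sum over $i$.

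For $\nu=2$, take

$$\tau_m=\begin{cases}2^m,&2^m\le\eta/16,\\ \eta/(8\log_2(32K)),&\eta/16<2^m\le K\eta,\\ 0,&2^m>K\eta.\end{cases}$$

The three ranges contribute $0$, at most $CL\|x\|_2^2$, and at most $K(2^m/K)^2$. The total is at most $CL4^m$.

For $\nu=4$, put $\chi_m=2^mK^{-1/4}$. Take $\tau_m=\sqrt{\eta\chi_m}/16$ if $\eta>\chi_m$, and $\tau_m=0$ otherwise. The total is at most

$$K\chi_m^2+256\|x\|_3^3/\chi_m\le C\sqrt K\,4^m,$$

because $\|x\|_3^3\le K^{1/4}8^m$. Summing over $x$ and $m$ completes the proof. ∎

The next lemma uses the fact that small principal submatrices of a Gaussian Gram matrix are especially close to the identity. As a result, only one of the two logarithms in Lemma 5 is lost.

**Lemma 6.** *Let $B$ be a symmetric $K\times K$ matrix. Suppose that, for each $k$, its principal submatrices of size $k$ have norm at most $\gamma\sqrt{(k/K)\ln(eK/k)}$. Then every continuous $\xi$ of bounded variation satisfies $\mathcal A(B\xi)\le C\gamma^2L\,\mathcal A(\xi)$.*

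*Proof.* For $x\in\mathbb R^K$, let $x^{(l)}$ keep the entries whose rank by decreasing modulus lies in $[2^l,2^{l+1})$. Then $\|x^{(l)}\|_2\le2^{-l/4}\|x\|_{4/3}$. Write

$$\langle x,Bd\rangle=\sum_l\langle x^{(l)},Bd^{(\le l)}\rangle+\sum_l\langle x^{(<l)},Bd^{(l)}\rangle.$$

Each term of index $l$ involves at most $2^{l+2}$ coordinates. Summing the resulting bounds gives

$$\langle x,Bd\rangle\le C\gamma K^{-1/4}\bigl(\|x\|_{4/3}\|d\|_2+\|x\|_2\|d\|_{4/3}\bigr).$$

As a function of $x$, the right side is the support function of the sum of an $\ell_4$ ball and an $\ell_2$ ball. Define $\|d\|_*=\max(\|d\|_2,L^{1/2}K^{-1/4}\|d\|_{4/3})$. Then

$$Bd=f+g,\qquad\|f\|_4\le C\gamma K^{-1/4}\|d\|_*,\qquad\|g\|_2\le C\gamma L^{-1/2}\|d\|_*. \tag{11}$$

By Lemma 5(1), $\mathcal J_*(\xi)\le8L\mathcal A(\xi)$.

Let $\xi^m$ be the step function that starts at $\xi(0)$ and is reset to $\xi(t)$ whenever their $*$-distance reaches $2^m$. Then

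$$\xi-\xi(0)=\sum_m(\xi^m-\xi^{m+1}).$$

The $m$-th summand has $*$-norm at most $3\cdot2^m$, and it has $k_m\le2n_{2^m}(\xi)$ jumps, with increments measured in $\|\cdot\|_*$. Hence $\sum_m4^mk_m\le C\mathcal J_*(\xi)$.

Apply (11) to each value of each summand. By Lemma 5(2), both resulting series have $\mathcal A\le C\gamma^2\mathcal J_*(\xi)$. Now use (9). ∎

Let $X\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,1/M)$ entries. We call $\Phi$ a *normalized Gaussian matrix* if it is obtained by normalizing the columns of $X$. We use two standard facts.

- The singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [13, Ch. 9].
- A standard Gaussian vector lies within distance $t$ of any given closed set of measure at least $\frac12$, except with probability $e^{-t^2/2}$ [16].

**Lemma 7.** *For every $\vartheta>0$ there are $C_\vartheta,c_\vartheta>0$ with the following property. Let $2s\le N$ and $M\ge C_\vartheta s\ln N$. With probability at least $1-e^{-c_\vartheta M}$, a normalized Gaussian matrix satisfies*

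$$\|G_{UU}-I\|\le\vartheta,\qquad\mathcal A((G_{UU}-I)\xi)\le\vartheta^2\mathcal A(\xi) \tag{12}$$

*for all $|U|=2s$ and all continuous $\xi$ of bounded variation.*

*Proof.* Put $K=2s$ and fix $U$. For each $k\le K$, apply the first fact with $t^2=8k\ln(eK/k)$ to all $k$-subsets of $U$. The total failure probability is at most $\sum_k2e^{-3k}<\frac12$.

So, with probability at least $\frac12$, the matrix $X_U^TX_U-I$ satisfies the hypothesis of Lemma 6 with $\gamma=C\sqrt{K/M}$. Call an $M\times K$ matrix with this property *good*.

Fix a small $\delta>0$, and take $C_\vartheta$ so large that $\gamma^2L\le\delta^2$. By the second fact, except with probability $N^Ke^{-M\delta^2/2}$, every $X_U$ is within Frobenius distance $\delta$ of a good matrix. For large $C_\vartheta$, this probability is at most $e^{-M\delta^2/4}$.

Good matrices have norm at most $2$. Thus $X_U^TX_U-I=B+Z$, with $B$ as in Lemma 6 and $\|Z\|_F\le5\delta$. The diagonal normalizing matrix $\Lambda$ then satisfies $\|\Lambda-I\|\le C\delta$, and

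$$G_{UU}-I=\Lambda(B+Z)\Lambda+\Lambda^2-I.$$

A diagonal matrix multiplies $\mathcal A$ by at most its squared norm. Lemma 6, (9) and (10) therefore give (12) with $C\delta$ in place of $\vartheta$. Choose $\delta$ accordingly. ∎

### 4.2. Nearly Greedy Curves

**Lemma 8.** *There are absolute constants $\vartheta\in(0,1/16]$ and $C_0$ such that (12) implies the following. Let $w:[0,t_0]\to\mathbb R^N$ be absolutely continuous, with $w(0)$ $s$-sparse and $q(t):=\|Gw(t)\|_\infty\ge C_0s^2$. Suppose that, almost everywhere,*

$$\dot w_i\ne0\ \Longrightarrow\ -\operatorname{sign}(\dot w_i)(Gw)_i\ge q-2\sqrt q. \tag{13}$$

*Then $w(t)$ is $2s$-sparse for every $t$.*

*Proof.* Take $S\supseteq\operatorname{supp}w(0)$ with $|S|=s$. A coordinate $j\notin S$ remains zero up to the first time $t_j$ at which $|(Gw)_j|\ge q/2$.

Suppose that at least $s$ coordinates outside $S$ have such a time. Let $J$ consist of the first $s$, breaking ties arbitrarily, and stop the curve at $\max_{j\in J}t_j$. It is then supported in $U=S\cup J$, a set of size $K=2s$. We derive a contradiction.

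Put

$$\rho(t)=\min_{t'\le t}q(t'),\qquad\xi=w_U/\rho,\qquad h=(G_{UU}-I)\xi,\qquad\sigma=\sqrt{8K}\rho^{-1/4}.$$

The function $\sigma$ is nondecreasing, and $\sigma\le1$ for large $C_0$. With $f=\frac12\|\Phi w\|_2^2$, (12) and (13) give

$$\|w\|_2\le2\sqrt Kq,\qquad f\le Kq^2,\qquad\dot f\le-(q-2\sqrt q)\|\dot w\|_1. \tag{14}$$

*Step 1: $q$ is nearly monotone.* Fix $t$, and choose $t'\le t$ with $q(t')=\rho:=\rho(t)$. Let $\ell=\int_{t'}^t\|\dot w\|_1$ and $d=w(t)-w(t')$. By (14), $\ell\le2K\rho$, and

$$-\rho\ell+\tfrac12\|\Phi d\|_2^2\le f(t)-f(t')\le-(\rho-2\sqrt\rho)\ell.$$

Thus $\|\Phi d\|_2\le\sigma\rho$, and $q\le(1+\sigma)\rho$. Consequently

$$|\xi_i+h_i|\le1+\sigma,\qquad\text{and}\qquad\dot w_i<0\Rightarrow\xi_i+h_i\ge1-\sigma. \tag{15}$$

The symmetric implication holds for $\dot w_i>0$.

*Step 2: the errors $\sigma$ are summable.* Consider a period in which $\bar\rho\le\rho\le2\bar\rho$. By (14), $\int\|\dot w\|_1\le32K\bar\rho$ and $\|\xi\|_1\le4K$ there. So $\int\|\dot\xi\|_1\le35K$ over this period. Summing over $\bar\rho=2^kC_0s^2$, $k\ge0$, gives for large $C_0$

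$$\int\sigma\|\dot\xi\|_1\,dt\le K. \tag{16}$$

*Step 3: $h_i$ controls the oscillations of $\xi_i$.* Fix $\eta>0$. A *passage* is a time interval in which $\xi_i$ runs from one edge of a strip $[m\eta,(m+1)\eta]$, $m\in\mathbb Z$, to the other, staying strictly inside in between. Passages do not overlap, and every increment of size $2\eta$ contains one.

Within each strip, passages toward zero and away from zero alternate. At most $2\lfloor m_i/\eta\rfloor$ strips are crossed, where $m_i=\max|\xi_i|$.

Consider a passage toward zero, say with $m\ge0$, that starts at $t'$. Let $t''$ be the first time at which it reaches the middle of the strip. Since $\rho$ is nonincreasing, a positive $\xi_i$ can decrease only where $\dot w_i<0$. This happens on sets of positive measure arbitrarily shortly before $t''$. By (15) and continuity,

$$h_i(t'')-h_i(t')\ge\eta/2-2\sigma(t'').$$

So either $h_i$ has an increment of size $\eta/4$ within the passage, or $\sigma\ge\eta/8$ while $\xi_i$ covers the remaining distance $\eta/2$. Therefore

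$$n_{2\eta}(\xi_i)\le2n_{\eta/4}(h_i)+\frac4\eta\int\mathbf 1\{\eta\le8\sigma\}|\dot\xi_i|\,dt+2\lfloor m_i/\eta\rfloor.$$

Multiplying by $\eta$ and integrating gives

$$\tfrac14\mathcal J(\xi_i)\le32\mathcal J(h_i)+32\int\sigma|\dot\xi_i|\,dt+2m_i^2.$$

*Step 4: closing the estimate.* By (15), $m_i\le2+|h_i(0)|+\sqrt{2\mathcal J(h_i)}$. By (12) and (14), $\|h(0)\|_2^2\le4\vartheta^2K$. Summing Step 3 over $i$ and using (16), we obtain

$$\mathcal A(\xi)\le C(\mathcal A(h)+K).$$

But $\mathcal A(h)\le\vartheta^2\mathcal A(\xi)<\infty$ by (12). For small $\vartheta$ it follows that $\mathcal A(h)\le C\vartheta^2K$.

For $j\in J$ we have $\xi_j(t_j)=0$, and hence $|h_j(t_j)|\ge\frac12$. Thus

$$s/4\le2\|h(0)\|_2^2+4\mathcal A(h)\le C\vartheta^2s,$$

which is false for small $\vartheta$. ∎

### 4.3. Settling Time

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let $2s\le N$ and $M\ge Cs\ln N$, and let $\Phi$ be a normalized Gaussian matrix. With probability at least $1-3e^{-cM}$, both statements below hold for every $\lambda>0$.*

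*1) Let $\psi$ be admissible, with $\psi(r-\sqrt r)\le r^{-2}\psi(r)$ for all large $r$. An example is $\psi(r)=\lceil r\rfloor^\alpha+\sinh r$. Then there is $T_{\max}(\Phi,\lambda,\psi)<\infty$ such that*

$$T(\omega,\varepsilon)\le T_{\max}\quad\text{for all $s$-sparse $\omega$ and all $\varepsilon$ with }\|\Phi^T\varepsilon\|_\infty\le\lambda/8.$$

*2) Let $\psi$ be given by (3), and suppose that $M\le2^{-10}s(N/s)^{2/(\beta+1)}$. For the same noises, every $\omega$ with $s$ nonzero entries, all of modulus $R$, satisfies $T(\omega,\varepsilon)\ge c_1R-c_2$. Here $c_1,c_2>0$ depend only on $\Phi,\lambda,\alpha,\beta$.*

*Proof.* Work on the event of Lemma 7, with $\vartheta$ from Lemma 8. Condition (H) holds by Lemma 4.

1\) Separate the nearly greedy part of the motion by setting

$$w(0)=-\omega,\qquad\dot w_i=\dot v_i\,\mathbf 1\{|F_i|\ge r-\sqrt r\}.$$

For large $r_0$, Lemma 2 with $g(x)=x^{-2}$ gives, on $[0,t_0]$,

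$$\|v-w\|_1\le N\int_0^{t_0}\psi(r-\sqrt r)\,dt\le32N\kappa^3/r_0\le1.$$

Hence $\|F-Gw\|_\infty\le b+1$. If $r_0$ is large enough and $t_0>0$, the curve $w$ therefore satisfies the hypotheses of Lemma 8. So $w(t_0)$ is $2s$-sparse, and this is trivially true if $t_0=0$. It follows that

$$\|w(t_0)\|_2\le2\|\Phi w(t_0)\|_2\le2(2\kappa r_0+1).$$

Thus $\|v(t_0)\|_2$ is bounded independently of $\omega$ and $\varepsilon$. So is $t_0$, by Lemma 2 with $g=1/\psi$, because $\psi(r)\ge r^2$ for large $r$. Lemma 3 completes the proof.

2\) Put $\nu=\beta+1$ and $\nu'=\nu/\beta$. The hypothesis implies $N\ge16M$. Except with probability $2e^{-M/2}$, the least singular value of $X^T$ is at least $\frac12\sqrt{N/M}$. On the event constructed in Lemma 7, the columns of $X$ have norm at most $2$. Hence

$$\|Gv\|_\nu\ge N^{1/\nu-1/2}\|Gv\|_2\ge\tfrac14N^{1/\nu}M^{-1/2}\zeta.$$

By (5), for large $r_0$ and $t<t_0$,

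$$\|\psi(F)-\lceil Gv\rfloor^\beta\|_{\nu'}\le\tfrac13\|Gv\|_\nu^\beta.$$

So $\|\dot u\|_{\nu'}\le\frac43\|Gv\|_\nu^\beta$ and $-\zeta\dot\zeta\ge\frac23\|Gv\|_\nu^{\beta+1}$. Combining these bounds gives

$$\|\dot u\|_{\nu'}\le-8\sqrt M\,N^{-1/\nu}\dot\zeta.$$

Since $\zeta(0)\le2R\sqrt s$,

$$\|u(t_0)\|_{\nu'}\le16R\sqrt{sM}\,N^{-1/\nu}\le\tfrac12Rs^{1/\nu'}=\tfrac12\|\omega\|_{\nu'}.$$

After $t_0$, the speed is bounded independently of $R$, by Lemma 2. Every equilibrium is within a bounded distance of $\omega$, by Lemma 3. The remaining distance therefore takes time at least $c_1R-c_2$. ∎

## 5. Conclusion

For an underdetermined dictionary, network (2) cannot settle in a time independent of its initial condition. Started from rest, it can settle in a time independent of the sparse signal. On $\mathcal C_\mu$, one integral characterizes the admissible nonlinearities that achieve this. For Gaussian matrices, exponential growth achieves it with $O(s\ln N)$ measurements.

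Our time bounds depend on $\Phi$, $\lambda$ and $\psi$, and we have not optimized them. As in [3], the model places no limit on the speed of a node. The least growth of $\psi$ that suffices in the Gaussian case remains open.
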